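# DISTANCE TO HILBERT SPACE UNDER QUADRATIC GROWTH FOR REGULAR DISCRETE MINIMAX PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We deal with the discrete minimax problem

$$(\mathrm P)\quad\begin{cases}\text{minimize }\ \varphi(x)=\max\limits_{i\in[0:N]}f_i(x),\\ \text{subject to }\ F(x)=0,\quad h_j(x)\le 0\quad (j=1,\dots,m).\end{cases}$$

Here $X,Y$ are real Banach spaces. The functionals $f_i,h_j$ and the map $F:X\to Y$ are twice continuously Fréchet differentiable near a feasible point $\bar x$.

Luu [1] gave sufficient optimality conditions for such problems in arbitrary Banach spaces. The proof of his second-order theorem yields quadratic growth: for some $\sigma>0$,

$$\varphi(x)\ge\varphi(\bar x)+\frac\sigma2\|x-\bar x\|^2\quad\text{for all feasible }x\text{ near }\bar x.\tag{1.1}$$

Weaker conditions with the same conclusion can be found in [2]. Whichever condition is used, (1.1) restricts the space itself. We measure the restriction by the Banach–Mazur distance $d(Z)$ from $Z=\ker F'(\bar x)$ to a Hilbert space.

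For one functional and no constraints, (1.1) gives $d(X)^2\le\|f_0''(\bar x)\|/\sigma$. Harder [3] showed that a reflexive space carrying a Legendre form is isomorphic to a Hilbert space. Borchard and Wachsmuth [4] obtained $d(X)^2\le L/\sigma$ from a $\sigma$-strongly convex function with $L$-Lipschitz derivative. These results concern a single functional. When several are active, the Hessians of the Lagrangian need not be semidefinite, and we know of no published estimate of $d(Z)$.

Let $D(n,\kappa)$ be the supremum of $d(Z)^2$ over regular problems which satisfy (1.1), have at most $n$ active functionals, and have Lagrangian Hessians of norm at most $\kappa\sigma$ on $Z$. For convex problems the corresponding supremum has order $\kappa n$. We prove that, for each fixed $\rho\ge1$ and up to factors depending only on $\rho$,

$$D(n,\kappa)\asymp\begin{cases}\kappa^2n,&1\le\kappa\le\sqrt n,\\ \kappa n^{3/2},&\sqrt n\le\kappa\le n^\rho,\\ \kappa n,&\kappa\ge e^{n/\rho}.\end{cases}\tag{1.2}$$

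Thus the advantage of nonconvex data first grows with $\kappa$, then stays at $\sqrt n$, and finally disappears. Between the last two ranges our bounds differ by a factor $O(\sqrt{\log n})$, which we do not remove.

Section 2 contains the upper estimates. They give a lower bound on the number of functionals needed for (1.1) in a given space. Section 3 contains the examples. Section 4 treats unconstrained problems under the coercivity assumption of [1], where the bound drops to $O(\kappa n\log n)$.

## 2. UPPER ESTIMATES

In what follows $n\ge2$, $\kappa\ge1$, all derivatives are taken at $\bar x$, and $c,C$ denote positive absolute constants. The number $d(Z)^2$ is the infimum of those $\Delta$ for which some quadratic form $H$ satisfies $\|z\|^2\le H(z)\le\Delta\|z\|^2$ on $Z$. Put

$$R=\{i\mid f_i(\bar x)=\varphi(\bar x)\},\qquad I=\{j\mid h_j(\bar x)=0\}.$$

The point $\bar x$ is *regular* if $F'X=Y$ and some $\bar g\in Z$ satisfies $h_j'\bar g<0$ for all $j\in I$. For (P) this is the regularity condition of [1]. A *multiplier* is a triple $(\alpha,\lambda,y^*)$ with $\alpha_i\ge0$, $\sum\alpha_i=1$, $\lambda_j\ge0$ and $y^*\in Y^*$, such that $\mathcal L'=0$ for

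$$\mathcal L=\sum_{i\in R}\alpha_if_i+\sum_{j\in I}\lambda_jh_j+y^*F.$$

DEFINITION. A regular point $\bar x$ is an *$(n,\kappa)$-minimum* if $|R|+|I|\le n$ and (1.1) holds with a number $\sigma>0$ such that

$$|\mathcal L''(g,g')|\le\kappa\sigma\|g\|\,\|g'\|$$

for every multiplier and all $g,g'\in Z$. The supremum of $d(Z)^2$ over all problems with an $(n,\kappa)$-minimum is $D(n,\kappa)$.

Let $Z_0$ be the subspace of $Z$ on which all $f_i'$ ($i\in R$) and $h_j'$ ($j\in I$) vanish. Write

$$k=\dim Z/Z_0,\qquad r=n-k,\qquad \nu_l=\binom{n+l-1}{l}.$$

THEOREM 2.1. *Let $\bar x$ be an $(n,\kappa)$-minimum of (P). Then*

*a) $d(Z)\le\kappa\sqrt r+\sqrt k$, and hence $d(Z)^2\le2\kappa^2n$;*

*b) $d(Z)^2\le4\kappa n^{3/2}$;*

*c) $d(Z)^2\le12\kappa n\sqrt{1+n/l}$ for every integer $l\ge1$ with $\nu_l^4\le\kappa$.*

Two lemmas are needed. The first is a form of the classical second-order necessary condition (see [2]).

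LEMMA 2.1. *At an $(n,\kappa)$-minimum, the set $\mathcal B$ of the forms $\sigma^{-1}\mathcal L''|_{Z\times Z}$, taken over all multipliers, is nonempty, convex and compact. Its span has dimension at most $r$, and*

$$\max_{B\in\mathcal B}B(g,g)\ge\|g\|^2\qquad(g\in Z_0).\tag{2.1}$$

*Proof.* Fix $g\in Z_0$ and let $W=\{w\mid F'w+F''(g,g)=0\}$. For $w\in W$, Lyusternik's theorem gives points $\bar x+\theta g+\theta^2w/2+o(\theta^2)$ at which $F$ vanishes. By (1.1), the system

$$f_i'w+f_i''(g,g)-\sigma\|g\|^2<0\ \ (i\in R),\qquad h_j'w+h_j''(g,g)<0\ \ (j\in I)$$

therefore has no solution in $W$.

By separation, a combination of the left sides, with nonnegative coefficients $(\alpha,\lambda)\ne0$, is nonnegative on $W$. Its linear part vanishes on $Z$, so it equals $-y^*F'$ for some $y^*\in Y^*$. Evaluation at $\bar g$ shows that $\alpha\neq0$. After normalization we have a multiplier with $\mathcal L''(g,g)\ge\sigma\|g\|^2$.

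The linear map $(\alpha,\lambda)\mapsto(\sum\alpha_if_i'+\sum\lambda_jh_j')|_Z$ has rank $k$, so its kernel has dimension at most $r$. On this kernel $y^*$, and hence $\mathcal L''$, depends linearly on $(\alpha,\lambda)$. The pairs coming from multipliers form a closed convex set, which is bounded because $\mathcal L'\bar g=0$. ∎

For matrices and operators, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. The positive and negative parts of a symmetric $G$ are $G^+$ and $G^-$.

The second lemma uses tensor powers, an idea taken from Alon's rank estimate [5] and Barvinok's approximation of convex bodies [6]. Here only the number of negative eigenvalues is bounded, and the rank is arbitrary.

LEMMA 2.2. *Let $l\ge1$ and $M>\nu_l^2$. Let $G$ be a symmetric $M\times M$ matrix with $|G_{ab}|\le1/M$ and eigenvalues $\gamma_1\ge\dots\ge\gamma_M$, at most $n$ of them negative. Then*

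$$\sum_{i>\nu_l^2}\gamma_i^+\le1+\sqrt{1+n/l}.$$

*Proof.* Given $p_1,\dots,p_M\in\mathbf R^n$, let $V_j\subset\mathbf R^M$ consist of the vectors of values at these points of homogeneous polynomials of degree $j$. Thus $\dim V_j\le\nu_j$. We construct a positive semidefinite matrix $T$ with

$$TV_1=\{0\},\qquad\operatorname{rank}(T-\mathrm{Id})\le\nu_l^2,\qquad\sum_{a,b}|T_{ab}|\le M\big(1+\sqrt{1+n/l}\big).\tag{2.2}$$

By compactness, it suffices to do so for a dense set of configurations $(p_a)$. We may therefore assume that any $\nu=\nu_{l-1}$ of the symmetric tensors $p_a^{\otimes(l-1)}\in\mathbf R^\nu$ are linearly independent.

Forster's theorem [7] states that $M\ge\nu$ vectors in $\mathbf R^\nu$ with this property have images under an invertible linear map whose normalizations $e_a$ satisfy $\sum e_a\otimes e_a=(M/\nu)\mathrm{Id}$. The Gram matrix $\Gamma$ of the $e_a$ has unit diagonal, rank $\nu$, and $\|\Gamma\|_2=M/\sqrt\nu$. Its rows lie in $\Lambda V_{l-1}$, where $\Lambda$ is the diagonal matrix of normalizing factors.

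Let $\Pi$ be the orthogonal projection onto $\Lambda V_l$. With $\circ$ denoting the entrywise product, put

$$T=\Gamma\circ(\mathrm{Id}-\Pi)=\mathrm{Id}-\Gamma\circ\Pi.$$

This matrix is positive semidefinite by Schur's product theorem. If $v\in V_1$ and $\Gamma_a$ is a row of $\Gamma$, then $\Gamma_a\circ v\in\Lambda V_l$. Hence

$$(Tv)_a=\big((\mathrm{Id}-\Pi)(\Gamma_a\circ v)\big)_a=0.$$

Moreover $\operatorname{rank}(\Gamma\circ\Pi)\le\nu_{l-1}\nu_l\le\nu_l^2$, and

$$\sum_{a,b}|T_{ab}|\le M+\|\Gamma\|_2\|\Pi\|_2\le M+M\sqrt{\nu_l/\nu_{l-1}}.$$

Since $\nu_l/\nu_{l-1}=(n+l-1)/l$, this proves (2.2).

Now choose the $p_a$ so that $V_1$ contains the range of $G^-$. Let $P$ be the orthogonal projection onto $\ker(T-\mathrm{Id})$. Then $P\le T$, and $P$ has corank at most $\nu_l^2$. Consequently

$$\sum_{i>\nu_l^2}\gamma_i^+\le\operatorname{tr}(G^+P)\le\operatorname{tr}(G^+T)=\operatorname{tr}(GT)\le1+\sqrt{1+n/l}.\qquad∎$$

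*Proof of Theorem 2.1.*

*Step 1. A Euclidean structure.* We use the criterion of Lindenstrauss, Pełczyński and Kwapień [8, Chapter 2]. It states that $d(Z)^2$ is the supremum of $\sum\|y_j\|^2$ over finite families $(x_a)$, $(y_j)$ in $Z$ with

$$\sum\|x_a\|^2=1,\qquad\sum\xi(y_j)^2\le\sum\xi(x_a)^2\quad(\xi\in Z^*).$$

Fix such families, with all $x_a\ne0$. The span $E$ of the $x_a$ contains the $y_j$. Give $E$ the inner product, with norm $|\cdot|$, for which $\sum x_a\otimes x_a=\mathrm{Id}$. By adding further vectors $y_j$ we may assume $\sum y_j\otimes y_j=\mathrm{Id}$.

Next replace each $x_a$ by $m_a=\lceil L\|x_a\|^2\rceil$ copies of $x_a/\sqrt{m_a}$, with $L$ large. The number $M$ of vectors $x_a$ is then as large as we wish, and $\|x_a\|^2\le2/M$.

Let $\mathcal A$ be the set of symmetric operators on $E$ representing the forms in $\mathcal B$, and let $E_0=E\cap Z_0$. We have

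$$\operatorname{tr}A=\sum_a\langle Ax_a,x_a\rangle,\qquad\|A\|_2^2=\sum_{a,b}\langle Ax_a,x_b\rangle^2,\qquad z=\sum_a\langle z,x_a\rangle x_a.$$

These identities give

$$|\operatorname{tr}A|\le\kappa,\qquad\|A\|_2\le\kappa,\qquad\|z\|\le|z|\qquad(A\in\mathcal A,\ z\in E).\tag{2.3}$$

For a subspace $E_1\subset E$ with orthogonal projection $P_1$, put $\Delta(E_1)=\sum\|P_1y_j\|^2$. We must estimate $\Delta(E)$. Since $\sum|y_j-P_1y_j|^2=\operatorname{codim}E_1$, it follows from (2.3) that

$$\Delta(E)^{1/2}\le\Delta(E_1)^{1/2}+(\operatorname{codim}E_1)^{1/2}.\tag{2.4}$$

Apply John's decomposition of the identity [9] to the convex hull of $\pm\mathcal A$ in its span. It gives $A_i\in\mathcal A$ and $c_i>0$ with $\sum c_i\le r$, such that every $A\in\mathcal A$ equals $\sum c_i\theta_iA_i$ with $\sum c_i\theta_i^2\le1$. By the Cauchy–Schwarz inequality, $S=\sum c_iA_i^2$ satisfies

$$A^2\le S\quad(A\in\mathcal A),\qquad\operatorname{tr}S\le r\kappa^2.\tag{2.5}$$

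*Step 2. Proof of a).* Let $P_0$ be the orthogonal projection onto $E_0$, and let $H=(P_0SP_0)^{1/2}$ act on $E_0$. By (2.5), $(P_0AP_0)^2\le H^2$ for $A\in\mathcal A$. The square root is operator monotone, so $P_0AP_0\le H$. Now (2.1) gives $\|z\|^2\le\langle Hz,z\rangle$ on $E_0$.

In particular $H$ is invertible, and $\|H^{-1/2}v\|\le|v|$ for $v\in E_0$. Therefore

$$|H^{-1/2}P_0A_ix_a|=\sup_{v\in E_0,\ |v|\le1}\langle A_ix_a,H^{-1/2}v\rangle\le\kappa\|x_a\|.$$

It follows that

$$\Delta(E_0)\le\operatorname{tr}H=\sum_ic_i\|H^{-1/2}P_0A_i\|_2^2=\sum_{i,a}c_i|H^{-1/2}P_0A_ix_a|^2\le r\kappa^2.$$

Together with (2.4), this proves a).

*Step 3. Operators of small index.* Let $\mathcal A_*$ consist of those $A\in\mathcal A$ which have at most $n$ negative eigenvalues. We claim that

$$\max_{A\in\mathcal A_*}\langle Ay,y\rangle\ge\|y\|^2\qquad(y\in E_0).\tag{2.6}$$

This is a version of Arutyunov's necessary condition [10], and we adapt his penalty argument.

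Choose a functional $\xi$ with $\xi(y)=\|y\|$ and $|\xi(z)|\le\|z\|$. For $\varepsilon>0$ and symmetric $U$, set

$$\psi(U)=\max_{A\in\mathcal A}\Big\{\operatorname{tr}(AU)-\frac{\varepsilon}{2\kappa^2}\|A\|_2^2\Big\}.$$

The maximizer is unique, so $\psi$ is differentiable and its gradient is that maximizer. On $E_0\times[0,1]$ consider

$$\Phi(z,\tau)=\psi(z\otimes z-\tau\,y\otimes y)-\xi(z)^2+\varepsilon|z|^2+\tau\big(\|y\|^2-\varepsilon|y|^2-\varepsilon\big).$$

By (2.1) and (2.3), $\Phi(z,\tau)-\varepsilon|z|^2$ is bounded below, and $\Phi(z,0)\ge-\varepsilon/2$. Also $\Phi(y,1)\le-\varepsilon$. Hence $\Phi$ attains its minimum at a point $(z,\tau)$ with $\tau>0$.

Let $A_\varepsilon\in\mathcal A$ be the corresponding maximizer. The inequality $\partial_\tau\Phi\le0$ reads

$$\langle A_\varepsilon y,y\rangle\ge\|y\|^2-\varepsilon|y|^2-\varepsilon.$$

If $v\in E_0$ satisfies $\langle Az,v\rangle=0$ for all $A\in\mathcal A$, then

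$$\begin{aligned}0&\le\tfrac12\big[\Phi(z+\theta v,\tau)+\Phi(z-\theta v,\tau)\big]-\Phi(z,\tau)\\&=\theta^2\big(\langle A_\varepsilon v,v\rangle-\xi(v)^2+\varepsilon|v|^2\big)+o(\theta^2).\end{aligned}$$

Such vectors $v$ form a subspace of codimension at most $r+k=n$ in $E$. So $A_\varepsilon+\varepsilon\,\mathrm{Id}$ has at most $n$ negative eigenvalues. A cluster point of $A_\varepsilon$ as $\varepsilon\to0$ proves (2.6).

*Step 4. Proof of b).* Let $E_1\subset E_0$ be a subspace. Take an Auerbach basis $(U_i)$ of the span of $P_1\mathcal AP_1$ in the trace norm, that is, a basis whose elements and coordinate functionals all have norm one. The numbers $\beta_j=\sum_i|\langle U_iy_j,y_j\rangle|$ satisfy

$$\sum_j\beta_j\le r,\qquad|\langle AP_1y_j,P_1y_j\rangle|\le\beta_j\|P_1AP_1\|_1\quad(A\in\operatorname{span}\mathcal A).\tag{2.7}$$

From (2.6) and (2.7),

$$\Delta(E_1)\le r\max_{A\in\mathcal A_*}\|P_1AP_1\|_1.\tag{2.8}$$

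For $A\in\mathcal A_*$, (2.3) gives $\|A\|_1=\operatorname{tr}A+2\operatorname{tr}A^-\le3\kappa\sqrt n$. Taking $E_1=E_0$ in (2.4) and (2.8), and using the Cauchy–Schwarz inequality, we get

$$\Delta(E)\le(r+k)(3\kappa\sqrt n+1)\le4\kappa n^{3/2}.$$

*Step 5. Proof of c).* Let $E_1$ be the intersection of $E_0$ with the spectral subspace of $S$ for the eigenvalues not exceeding $\kappa$. By (2.5), $\operatorname{codim}E_1\le k+r\kappa\le n\kappa$, and $|Az|\le\sqrt\kappa\,|z|$ for $z\in E_1$, $A\in\mathcal A$.

Let $A\in\mathcal A_*$. The matrix $(\langle Ax_a,x_b\rangle)$ has the same nonzero eigenvalues as $A$, and its entries are at most $2\kappa/M$ in modulus. So Lemma 2.2 applies to this matrix divided by $2\kappa$.

The compression of $A$ to $E_1$ has at most $n$ negative eigenvalues. Bound these, and its $\nu_l^2$ largest eigenvalues, by $\sqrt\kappa$ in modulus. Bound the others by interlacing and Lemma 2.2. Since $n\le\nu_l^2\le\sqrt\kappa$,

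$$\|P_1AP_1\|_1\le(n+\nu_l^2)\sqrt\kappa+2\kappa\big(1+\sqrt{1+n/l}\big)\le6\kappa\sqrt{1+n/l}.$$

Now c) follows from (2.4), (2.8) and $(\sqrt6+1)^2<12$. ∎

Parts a) and b) bound the number of active functionals from below.

COROLLARY 2.1. *If (P) has an $(n,\kappa)$-minimum, then*

$$n\ge\max\Big\{\frac{d(Z)^2}{2\kappa^2},\ \Big(\frac{d(Z)^2}{4\kappa}\Big)^{2/3}\Big\}.$$

COROLLARY 2.2. *With $t=n/\log(n\kappa)$,*

$$D(n,\kappa)\le C\kappa n\min\big\{\kappa,\ 1+\sqrt{t\log(2+t)}\big\}.$$

*Proof.* The first bound is a). For the second, let $l$ be the least positive integer with $\nu_l^4>\kappa$, and put $w=n/l$. Use b) if $l=1$, and c) with $l-1$ otherwise. In both cases $D(n,\kappa)\le17\kappa n\sqrt{1+w}$.

We may suppose $w>1$. Then $n\kappa<\nu_l^5\le(2ew)^{5l}$, so

$$w\le5t\log(2ew)\le10t\sqrt w.$$

Thus $w\le100t^2$. Substituting this in the logarithm gives $w\le Ct\log(2+t)$. ∎

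*Remark.* If the $f_i,h_j$ are convex and $F$ is affine, then $\|A\|_1=\operatorname{tr}A\le\kappa$ for $A\in\mathcal A$. Step 4 then gives $d(Z)^2\le2\kappa n$.

## 3. LOWER ESTIMATES

THEOREM 3.1. *Let $t=n/\log(n\kappa)$ and $u=\log(n\kappa)/\log n$. Then*

$$D(n,\kappa)\ge c\,\kappa n\min\Big\{\kappa,\ 1+\sqrt t+\frac{\sqrt n}{u}\Big\}.$$

*The bound is realized by finite-dimensional unconstrained problems in which each $f_i$ is a linear or quadratic form with $\|f_i''\|\le\kappa\sigma$.*

For a power of two $q\ge2$, let $\chi(\omega)=(-1)^{\operatorname{Tr}\omega}$ be the canonical additive character of the field $\mathbf F_q$. Weil's estimate [11, Theorem 5.38] states that a polynomial $P$ over $\mathbf F_q$ of odd degree satisfies

$$\Big|\sum_{\omega\in\mathbf F_q}\chi(P(\omega))\Big|\le(\deg P-1)\sqrt q.\tag{3.1}$$

A family of unit vectors is *$\delta$-orthogonal* if its pairwise inner products are at most $\delta$ in modulus.

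In the construction below, many positive forms of large norm are made small by subtracting one common form of low rank. Linear functionals then control the directions in which that form acts. In this section $r$ and $k$ are free parameters.

LEMMA 3.1. *Let $q\ge2$ be a power of two, and let $r,k,s$ be positive integers with $r\le q$. If $\mathbf R^k$ contains a $\delta$-orthogonal family of $q^2$ vectors, then*

$$D\big(s(r+k)+1,\ 2\delta q+4\sqrt q\big)\ge srq.$$

*Proof.* Index the family as $p_a$, with $a=(a_1,a_2)\in\mathbf F_q^2$. For $j\in\mathbf F_q$, define sign vectors $v_{a,j}\in\mathbf R^q$ by

$$v_{a,j}(\omega)=\chi\big(a_1\omega+a_2(\omega^3+j)\big).$$

By (3.1), $|\langle v_{a,j},v_{b,j}\rangle|\le2\sqrt q$ for $a\ne b$. Fix $J\subset\mathbf F_q$ with $|J|=r$, and put $v_a=(v_{a,j})_{j\in J}$.

Write the elements of $W=\mathbf R^k\oplus(\mathbf R^q)^J$ as $z=(z_*,(z_j)_{j\in J})$. As the unit ball of $W$, take the convex hull of the points $\pm w_a=\pm(\sqrt q\,p_a,v_a)$ and the set

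$$K=\{z\mid |z_*|\le1,\ |z_j|\le1\ (j\in J)\}.$$

Put $B_j(z,z')=\langle z_j,z_j'\rangle-\langle z_*,z_*'\rangle$. Then $B_j(w_a,w_a)=0$, and for $a\ne b$ and $z,z'\in K$,

$$|B_j(w_a,w_b)|\le2\sqrt q+\delta q,\qquad|B_j(w_a,z)|\le2\sqrt q,\qquad|B_j(z,z')|\le2.$$

Hence $\|B_j\|\le\delta q+2\sqrt q$. Since the unit ball contains $K$,

$$\|z\|^2\le|z_*|^2+\max_j|z_j|^2=\max_jB_j(z,z)+2|z_*|^2.\tag{3.2}$$

Let $X$ be the sum of $s$ copies of $W$ with the maximum norm. Let $\pi x\in\mathbf R^{sk}$ collect the starred components of $x$. Define $\varphi$ as the maximum of the following $s(r+k)+1$ functionals:

- the $sr$ forms $\frac12B_j(z,z)$, where $z$ is one of the $s$ components of $x$;
- the $sk$ coordinates of $\pi x$;
- the negative of the sum of these coordinates.

The maximum of the linear functionals is at least a positive multiple of $|\pi x|$, so it is at least $|\pi x|^2$ near $0$. By (3.2), $\|x\|^2\le4\varphi(x)$ near $0$. Thus (1.1) holds at $\bar x=0$ with $\sigma=1/2$, and every Hessian has norm at most $(2\delta q+4\sqrt q)\sigma$.

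It remains to show that $d(X)^2\ge srq$. Suppose that a quadratic form $H$ satisfies $\|x\|^2\le H(x)\le\Delta\|x\|^2$. Minimizing $H$ over the starred components gives a quadratic form $\tilde H$ on $\mathbf R^{srq}$. Each unstarred coordinate is at most $1$ in modulus on the unit ball of $X$. So $\tilde H\ge1$ at every coordinate vector, and $\operatorname{tr}\tilde H\ge srq$.

Now let $\zeta=(\epsilon_1v_a,\dots,\epsilon_sv_a)$, where $a$ and the signs $\epsilon_i$ are uniform and independent. Since $\|w_a\|\le1$, we have $\tilde H(\zeta)\le\Delta$. Distinct pairs $(j,\omega)$ give distinct characters $a\mapsto v_{a,j}(\omega)$, so $\mathbb E\,\zeta\otimes\zeta=\mathrm{Id}$. Therefore

$$\Delta\ge\mathbb E\tilde H(\zeta)=\operatorname{tr}\tilde H\ge srq.\qquad∎$$

*Proof of Theorem 3.1.* Split the coordinates of $\ell_\infty^{n\lfloor\kappa\rfloor}$ into $n$ equal blocks, and let $f_i$ be half the sum of the squares in block $i$. Here $\sigma=1$ and $\|f_i''\|\le\kappa$. Since $d(\ell_\infty^M)^2=M$, this convex example gives

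$$D(n,\kappa)\ge\kappa n/2.\tag{3.3}$$

So we may assume that $\kappa\ge12$ and that $n$ exceeds an absolute constant. There are two cases.

a) $\kappa\le\sqrt n$. Choose a power of two $q\in(\kappa^2/128,\kappa^2/64]$. Apply Lemma 3.1 with

$$r=k=q,\qquad s=\lfloor n/(3q)\rfloor,\qquad p_a=v_{a,0}/\sqrt q,\qquad\delta=2/\sqrt q.$$

We have $2sq+1\le n$ and $2\delta q+4\sqrt q=8\sqrt q\le\kappa$. Hence

$$D(n,\kappa)\ge sq^2\ge nq/6\ge\kappa^2n/768.$$

b) $\kappa>\sqrt n$. Choose a power of two $k\in(n/6,n/3]$, and put $M=\lceil\kappa^4\rceil$. We use two standard families of $M$ unit vectors in $\mathbf R^k$.

By Hoeffding's inequality and a union bound, normalized random sign vectors are $2\sqrt{(\log M)/k}$-orthogonal with positive probability.

With $b=\lceil\log M/\log k\rceil\le Cu$, the dual BCH vectors

$$k^{-1/2}\big(\chi(c_1\omega+c_2\omega^3+\dots+c_b\omega^{2b-1})\big)_{\omega\in\mathbf F_k},\qquad c_1,\dots,c_b\in\mathbf F_k,$$

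number at least $M$. By (3.1) they are $2b/\sqrt k$-orthogonal.

So there is a $\delta$-orthogonal family of $M$ vectors with

$$\delta=C_0\min\{t^{-1/2},\ u/\sqrt n\}\ge n^{-1/2},$$

where $C_0\ge1$ is absolute.

Since $u>3/2$, we have $\kappa/\sqrt n=n^{u-3/2}\ge2u/3$, and hence $\kappa/\delta\ge cn$. We can thus choose a power of two $q\ge2$ in $(\kappa/(128\delta),\kappa/(64\delta)]$. Then $q\le\kappa^2/64$, so $q^2\le M$ and $2\delta q+4\sqrt q\le\kappa$.

Apply Lemma 3.1 with $s=1$ and $r=\min\{q,k\}\ge cn$. Since $r+k+1\le n$,

$$D(n,\kappa)\ge rq\ge c\,\kappa n\max\{\sqrt t,\ \sqrt n/u\}.$$

Together with (3.3), this proves the theorem. ∎

COROLLARY 3.1. *Relation (1.2) holds for each fixed $\rho\ge1$. For all $n\ge2$ and $\kappa\ge1$, with $t=n/\log(n\kappa)$,*

$$c\min\{\kappa,1+\sqrt t\}\le\frac{D(n,\kappa)}{\kappa n}\le C\min\big\{\kappa,1+\sqrt{t\log(2+t)}\big\}.$$

*In particular, $D(n,\kappa)/(\kappa n)$ is bounded on a set of pairs $(n,\kappa)$ if and only if $\min\{\kappa,t\}$ is bounded on that set.*

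*Proof.* The two-sided estimate combines Theorem 3.1 and Corollary 2.2. If $\kappa\le n^\rho$, then $u\le1+\rho$, and Theorem 3.1 matches parts a) and b) of Theorem 2.1. If $\kappa\ge e^{n/\rho}$, then $t\le\rho$. ∎

*Remark.* The remaining logarithm has a counterpart in coding theory. For $M^{-1/2}\le\delta\le1/4$, random vectors give $M$ $\delta$-orthogonal vectors in dimension $C\delta^{-2}\log M$. Alon's lower bound [5] on the dimension is smaller by a factor of order $\log(1/\delta)$. Lemma 3.1 would convert better families into better examples for (P).

## 4. CASE OF COERCIVITY ON THE WHOLE SPACE

Suppose now that (P) has no constraints. Assumption b) of [1, Theorem 3.1] then implies

$$\max_{i\in R}f_i''(g,g)\ge\sigma\|g\|^2\qquad\text{for all }g\in X.\tag{4.1}$$

Under this condition, nonconvex functionals gain at most a logarithmic factor over (3.3).

THEOREM 4.1. *Assume that (4.1) holds, that $|R|\le n$, and that $\|f_i''\|\le\kappa\sigma$ for $i\in R$. Then*

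$$d(X)^2\le C\kappa n\log n.$$

*Proof.* Take $E$ and $(y_j)$ as in Step 1 of the proof of Theorem 2.1, with $Z=X$. Let $A_i$ represent $\sigma^{-1}f_i''$ on $E$. The proofs of (2.3) and (2.7) apply to these operators, with $E_1=E$ and $r=n$.

By (2.7) and the Hahn–Banach theorem, there are symmetric operators $W_j$ with

$$-\beta_j\mathrm{Id}\le W_j\le\beta_j\mathrm{Id},\qquad\operatorname{tr}(A_iW_j)=\langle A_iy_j,y_j\rangle\quad(i\in R).$$

Put $\eta_j=\kappa^{-2}\sum_i|A_iy_j|^2$. By (2.3), $\sum\eta_j\le n$.

Fix $j$, and let $g$ be a centered Gaussian vector with covariance $\beta_j\mathrm{Id}-W_j$. The variable $\xi_i=\langle A_i(y_j+g),y_j+g\rangle$ has mean $\beta_j\operatorname{tr}A_i\le\kappa\beta_j$. Its variance is at most

$$8\beta_j|A_iy_j|^2+8\beta_j^2\|A_i\|_2^2\le8\kappa^2(\beta_j+\eta_j)^2.$$

For $p\ge2$, the $L_p$ norm of a Gaussian polynomial of degree at most two is at most $p-1$ times its $L_2$ norm [12, Chapter 5]. Apply this to $\xi_i-\mathbb E\xi_i$ with $p=2+\log n$. With Jensen's inequality and (4.1), we obtain

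$$\|y_j\|^2\le\mathbb E\|y_j+g\|^2\le\mathbb E\max_i\xi_i\le\kappa\beta_j+n^{1/p}(p-1)\sqrt8\,\kappa(\beta_j+\eta_j).$$

Summation over $j$ gives $\sum\|y_j\|^2\le C\kappa n\log n$. ∎

COROLLARY 4.1. *For every $n\ge2$ there is a finite-dimensional normed space $X$ with the following properties.*

*a) Some unconstrained problem on $X$ with at most $n$ functionals satisfies (1.1) with $\max_i\|f_i''\|/\sigma\le\sqrt n$.*

*b) Any family of at most $n$ functionals satisfying (4.1) on $X$ has $\max_i\|f_i''\|/\sigma\ge cn/\log n$.*

*Proof.* Theorem 3.1 with $\kappa=\sqrt n$ gives a space satisfying a) with $d(X)^2\ge cn^2$. Theorem 4.1 then gives b). ∎
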